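# The Value of Predictions in Matrix Streaming

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand et al. (ICLR'25) showed that perfect predictions of the top singular vectors reduce the weighted error of Frequent Directions on Zipfian matrices by two logarithmic factors. We ask how much of this gain requires predictions, and how accurate those predictions must be. We answer both questions up to constant factors for sketches that never overestimate. For every power-law spectrum and every profile of prediction errors, we determine the best weighted error achievable in one pass with $\Theta(md)$ words, where $d$ is the dimension and $m\le d^{0.99}$.

On Zipfian matrices, a new algorithm removes one of the two logarithms without predictions. No prediction-free algorithm can remove the other, so a perfect oracle is worth a factor of $\Theta(\ln m)$. For flatter power laws it is worth a constant, and for steeper ones a power of $m$. A single algorithm attains all these bounds, given no information about the spectrum or the quality of the predictions. On Zipfian matrices its covariance error is within a constant factor of that of the offline rank-$m$ SVD.

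## 1 Introduction

A matrix streaming algorithm reads the rows of $A\in\mathbb R^{n\times d}$ once and returns a small matrix $B$ with $B^TB\approx A^TA$. The standard solution is Frequent Directions (FD) (Liberty, 2013; Ghashami et al., 2016). Its output is *one-sided*: $B^TB\preceq A^TA$, so any variance it reports is present in the data.

Aamand et al. (2025) studied this problem when an oracle predicts the top right singular vectors of $A$. They weight the error along the $i$-th singular vector by $\sigma_i^2$ and assume the Zipfian law $\sigma_i^2\propto 1/i$. With $md$ words and a perfect oracle, their Learned FD improves on FD by a factor of about $\ln m\cdot\ln d$.

This compares two particular algorithms, and some of the gap could be a weakness of FD. Learned FD is also sensitive to its oracle. Once the predicted directions are slightly tilted, it can overestimate, and it incurs errors proportional to $\sigma_1^2$. We therefore ask:

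*What is the smallest weighted error of a one-sided streaming sketch, as a function of the accuracy of its predictions?*

Write $\lambda_i=\sigma_i^2$, and suppose the $i$-th singular vector is within squared distance $\varepsilon_i$ of the predicted subspace. If $\lambda_i\propto i^{-\alpha}$ for any fixed $\alpha>0$, the answer is, up to constant factors,

$$
\Phi(\varepsilon)\;=\;\frac1{\|A\|_F^2}\Big(\sum_{i>m}\lambda_i^2\;+\;\lambda_m\sum_{i\le m}\varepsilon_i\lambda_i\Big).\tag{1}
$$

The first term is the error of the offline rank-$m$ SVD. The second is the cost of streaming, and predictions reduce it one direction at a time. Perfect predictions correspond to $\varepsilon=\mathbf 0$ and no predictions to $\varepsilon=\mathbf 1$. Table 1 lists some cases.

| Algorithm | Predictions | Weighted error | Analysis |
|---|---|---|---|
| FD | none | $\Theta(\ln m\cdot\ln d)$ | Aamand et al. (2025) |
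| Learned FD | perfect | $\Theta(1)$ | Aamand et al. (2025) |
| Best one-sided | none | $\Theta(\ln m)$ | Theorems 3.2, 3.3 |
| Best one-sided | top $h$ directions, $1\le h\le m$ | $\Theta(1+\ln\frac mh)$ | Theorems 3.2, 3.3 |
| Best one-sided | top $m$ directions, each within angle $\theta$ | $\Theta(1+\sin^2\theta\cdot\ln m)$ | Theorems 3.2, 3.3 |

*Table 1: Weighted error in units of $\|A\|_F^2/(m\ln^2d)$, for $\sigma_i^2\propto1/i$, $\Theta(md)$ words, and $\ln^2d\le m\le d^{0.99}$.*

**Our Contributions**

- We give a randomized one-sided sketch with $O(md)$ words and $O(md)$ time per row. Its covariance error depends on the $\ell_2$ tail of the eigenvalues, whereas that of FD depends on the $\ell_1$ tail. For every $\alpha>1/2$ the error is $O(\sigma_{m+1}^2)$, without predictions (Theorems 3.1 and 3.2).
- The same sketch has weighted error $O(\Phi(\varepsilon))$. It remains one-sided however wrong the predictions are.
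- We prove that every one-sided algorithm with $O(md\log d)$ bits has weighted error $\Omega(\Phi(\varepsilon))$ (Theorem 3.3). The bound allows randomness, arbitrary encodings and outputs of any rank. To our knowledge, it is the first separation of learning-augmented matrix streaming from all prediction-free one-sided algorithms.
- It follows that the Zipfian exponent is the threshold at which predictions begin to help (Corollary 3.4).

**Related Work** Weighted error under Zipfian data comes from the work of Hsu et al. (2019) on frequency estimation. In that setting, Aamand et al. (2023) and Schmierer and Bercea (2026) gave prediction-free algorithms that come close to a perfect oracle, the latter within a factor logarithmic in the space. These algorithms hash the items of a known universe, which has no direct counterpart when the singular vectors are unknown. Indyk et al. (2022) studied one-sided error for frequency estimation.

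The spectral guarantees of FD and of standard one-pass randomized methods (Tropp et al., 2017; Chang and Yang, 2026) involve the tail $\sum_{i>k}\sigma_i^2$. Our improvement parallels that of CountSketch (Charikar et al., 2002) over Misra–Gries. Dense linear measurements of $A^TA$ (Candès and Plan, 2011) offer another route to $\ell_2$-type bounds, but they are expensive to apply and their estimates are not one-sided. Price and Xun (2024) avoid the $\ell_1$ tail for the top eigenvector, by analyzing Oja's algorithm under a polylogarithmic spectral ratio.

We borrow several ideas. Our algorithm uses QR updating by rotations (Gentleman, 1973), the Nyström approximation (see Tropp et al., 2017), and randomized range finding (Halko et al., 2011). We apply range finding to the triangular part of the Gram matrix. That matrix is implicit in Oja's iteration, and Kong and Valiant (2017) used it to estimate moments. In our lower bound, late heavy rows expose light rows that arrived earlier, as in Woodruff (2014) and Price and Xun (2024). The new requirements here are an exactly prescribed spectrum, prescribed prediction errors, and no loss of a word-size factor, since such a loss would erase the separation.

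**Organization** Section 2 defines the model. Section 3 presents the algorithm and the theorems, with proof sketches. Complete proofs are in Appendix A (upper bounds) and Appendix B (lower bound).

## 2 Preliminaries

**Weighted Error.** Let $C=A^TA$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. For real $h\ge0$, put $T(h)=\sum_{i>h}\lambda_i^2$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Given a sketch $B$, let $E=C-B^TB$. Its *covariance error* is $\|E\|$, and its *weighted error* is

$$
\mathrm{Err}=\frac1{\|A\|_F^2}\sum_{i=1}^d\lambda_i\,|v_i^TEv_i|.
$$

**One-Sided Sketches.** A sketch is one-sided if $E\succeq0$, in which case $\mathrm{Err}=\operatorname{tr}(CE)/\|A\|_F^2$. This is the class for which Aamand et al. (2025, Lemma 2.1) interpret weighted error as the error on a random query. Some restriction is needed for the measure to reflect matrix approximation, since the single row $B=\sum_i\sigma_iv_i^T$ has weighted error zero for every $A$.

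**Power Laws.** We say that $A$ has *exponent* $\alpha>0$ if $\lambda_i=\lambda_1i^{-\alpha}$ for all $i\in[d]$. Constants may depend on $\alpha$. For $m\le d/2$,

$$
T(m)\ge4^{-\alpha}m\lambda_m^2,\qquad T(m)\le\frac{m\lambda_m^2}{2\alpha-1}\ \ (\alpha>\tfrac12),\qquad\sum_{i\le m}\lambda_i\le\frac{m\lambda_m}{1-\alpha}\ \ (\alpha<1).\tag{2}
$$

The first bound keeps the terms $m<i\le2m$. The other two follow by comparison with integrals.

**Predictions.** A prediction is a matrix $P\in\mathbb R^{d\times m}$ with orthonormal columns, supplied before the stream. For $\varepsilon\in[0,1]^m$, it is *$\varepsilon$-accurate* if $\|(I-PP^T)v_i\|^2\le\varepsilon_i$ for all $i\le m$. Every $P$ is $\mathbf 1$-accurate.

**Memory.** The stream and its order are arbitrary but fixed in advance. An *$s$-bit algorithm* is in one of $2^s$ states between rows. While processing a row or producing its output, it may perform any computation, with free access to $P$, the row index and a random string. We describe our algorithm with real-valued words. Appendix A.3 shows that words of $O(\log d)$ bits suffice, so the upper and lower bounds hold in the same model.

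We use two published facts.

**Proposition 2.1** (Liaw et al., 2017, Theorem 1.4, for sign matrices). *Let $G\in\mathbb R^{n\times k}$ have independent uniform $\pm1$ entries, and let $\mathcal T\subset\mathbb R^n$ be bounded. For every $u\ge0$, with probability at least $1-e^{-u^2}$,*

$$
\sup_{y\in\mathcal T}\Big|\|G^Ty\|-\sqrt k\,\|y\|\Big|\le c\Big(\mathbb E\sup_{y\in\mathcal T}\langle g,y\rangle+u\sup_{y\in\mathcal T}\|y\|\Big),
$$

*where $g\sim N(0,I_n)$ and $c$ is an absolute constant.*

**Proposition 2.2** (Dasgupta and Gupta, 2003, Lemma 2.2). *For $0<\beta<1$, the projection of a uniform unit vector of $\mathbb R^N$ onto a fixed $k$-dimensional subspace has squared length at most $\beta k/N$ with probability at most $(e\beta)^{k/2}$.*

## 3 The Triangular Cascade

The algorithm is a chain of *stages*. A stage of size $k$ receives rows $x_t\in\mathbb R^d$, each with a feature vector $s_t\in\mathbb R^k$, and stores $k$ rows with their features. When a row arrives, the stage rotates the $k+1$ rows so that one of them has zero features, and passes that row on. Rotations preserve Gram matrices, so the stored rows always form a one-sided sketch.

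> **Algorithm 1: Stage of size $k$**
>
> **Initialization.** Set $R=0\in\mathbb R^{k\times k}$ and $W=0\in\mathbb R^{k\times d}$.
>
> **Push$(s,x)$.** Apply $k$ Givens rotations on the left, keeping $R$ upper triangular, to transform
> $$\begin{bmatrix}R&W\\ s^T&x^T\end{bmatrix}\quad\text{into}\quad\begin{bmatrix}R'&W'\\0&x'^T\end{bmatrix}.$$
> Set $(R,W)\leftarrow(R',W')$ and return $x'$.

The first stage uses the features $P^Tx$. It removes the predicted subspace from the stream, as a Nyström approximation with test matrix $P$ does. Unlike Learned FD, it keeps the correlations between that subspace and its complement.

The other stages use random features. For an input $X$ with rows $x_t^T$, let $L$ be the lower triangular matrix with

$$
L_{tu}=\langle x_t,x_u\rangle\ \ (u<t),\qquad L_{tt}=\tfrac12\|x_t\|^2,\qquad\text{so that}\qquad L+L^T=XX^T.\tag{3}
$$

The features are the rows of $LG$, where $G$ is a random sign matrix. They can be computed on arrival because $L$ is triangular.

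> **Algorithm 2: Triangular Cascade**
>
> **Initialization.** Given $m$ and $P$, let $J=\lfloor\log_2m\rfloor$. Create a prediction stage of size $m$. For $j=0,\dots,J$, create stage $j$ of size $2^j$ and set $Y_j=0\in\mathbb R^{d\times2^j}$.
>
> **Update$(x)$.**
> 1. Set $x\leftarrow\mathrm{Push}(P^Tx,\,x)$ in the prediction stage. Skip this step if there is no prediction.
> 2. For $j=0,\dots,J$:
>    - Draw $g\in\{\pm1\}^{2^j}$ uniformly at random.
>    - Set $s\leftarrow Y_j^Tx+\frac12\|x\|^2g$, and then $Y_j\leftarrow Y_j+xg^T$.
>    - Set $x\leftarrow\mathrm{Push}(s,x)$ in stage $j$.
> 3. Discard $x$.
>
> **Return.** Stack the matrices $W$ of all stages to form $B$.

### 3.1 Theoretical Analysis

The first theorem makes no assumption on the spectrum.

**Theorem 3.1** (Covariance Error of the Cascade). *Let $1\le m\le d$. Algorithm 2 uses $O(md)$ words and $O(md)$ operations per row, and returns fewer than $3m$ rows. For every $A$ and $P$, it always holds that $E\succeq0$ and $EP=0$. Moreover, for every $\beta\ge0$,*

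$$
\mathbb E\|E\|^2\le\frac{c_\beta}{m}\Big(\sum_{i\le m}\Big(\frac im\Big)^\beta\lambda_i^2+\sum_{i>m}\lambda_i^2\Big),\tag{4}
$$

*where $c_\beta$ depends only on $\beta$.*

*Proof Sketch.* A stage passes on combinations $X^Tu$ of its input rows with $(LG)^Tu=0$. For unit $u$, this forces $\|L^Tu\|\lesssim\|L\|_F/\sqrt k$. By (3), $\|X^Tu\|^2\le2\|L^Tu\|$, so one stage leaves covariance error $O(\|X^TX\|_F/\sqrt k)$. This quantity is dominated by the largest eigenvalues. The small stages shrink those eigenvalues before the large stages see them, and geometric sizes keep the total space at $O(md)$. $\square$

**Theorem 3.2** (Weighted Error of the Cascade). *Let $A$ have exponent $\alpha$, let $m\le d/2$, and let $P$ be $\varepsilon$-accurate. Then Algorithm 2 has $\mathbb E[\mathrm{Err}]=O(\Phi(\varepsilon))$. If $\alpha>1/2$, it also has $\mathbb E\|E\|=O(\lambda_{m+1})$.*

**Theorem 3.3** (Weighted Error of Any One-Sided Algorithm). *For all $\alpha>0$ and $K\ge1$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $1\le m\le d^{0.99}$ and $\varepsilon\in[0,1]^m$. There are a fixed $P$ and a distribution on $d\times d$ matrices with $\lambda_i=i^{-\alpha}$, for all of which $P$ is $\varepsilon$-accurate, such that every $(Kmd\log_2d)$-bit algorithm whose output is one-sided with probability at least $1/2$ has*

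$$
\mathbb E[\mathrm{Err}]\ge c\,\Phi(\varepsilon).
$$

*Proof Sketch.* The stream starts with $r\gg m$ light rows, each tying a known vector $e_j$ to a secret random vector $z_j$. The heavy rows arrive last. The $i$-th heavy direction is tilted by about $\sqrt{\varepsilon_i}$ from its prediction, toward a random $e_j$. To have error much smaller than $\varepsilon_i\lambda_r$ in that direction, the sketch must reveal $z_j$. One-sidedness forces its estimate of $z_j$ to be nearly orthogonal to about $d/2$ secret directions of very low variance. This costs $\Omega(d\log d)$ bits for each $j$, which the algorithm cannot afford for a constant fraction of the $r$ candidates. $\square$

Theorem 3.3 holds for every constant $K$, so it applies to the memory used in Theorem 3.2. Evaluating $\Phi(\mathbf 1)/\Phi(\mathbf 0)$ with (2) gives the value of a perfect oracle.

**Corollary 3.4** (Value of Perfect Predictions). *Let $2\le m\le d^{0.99}$, and consider one-sided algorithms with $Kmd\log_2d$ bits for a sufficiently large constant $K$. On polynomially bounded inputs of exponent $\alpha$ (as in Appendix A.3), perfect predictions reduce the optimal worst-case expected weighted error by a factor of*

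$$
\Theta(1)\ \text{ if }\alpha<1,\qquad\Theta(\ln m)\ \text{ if }\alpha=1,\qquad\Theta(m^{\alpha-1})\ \text{ if }\alpha>1.
$$

**Comparison with Previous Work.** The covariance guarantee of FD is of order $\lambda_m\ln(d/m)$ for $\alpha=1$, and $\lambda_m(d/m)^{1-\alpha}$ for $1/2<\alpha<1$. The cascade achieves $O(\lambda_m)$ in both cases, with the same asymptotic space and time. It does need randomness, and we leave the deterministic optimum open. We have not optimized constants or run experiments.

Aamand et al. (2025, Appendix E) show that tilting a prediction by an angle $\theta$ can cost Learned FD about $\theta^2\lambda_1$ in the top direction. This leads them to require $\theta\approx1/\sqrt m$. On Zipfian inputs the cascade loses only $O(\theta^2\lambda_m)$. It matches a perfect oracle as soon as $\theta=O(1/\sqrt{\ln m})$, and Theorem 3.3 shows that this accuracy is necessary.

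**Robustness and Obtaining Predictions.** Bound (4) holds for every $P$. One can also retain the deterministic guarantee of FD by feeding it the discarded rows and appending its output to $B$. The new error matrix lies between $0$ and $E$. Since $E\preceq C$, it also obeys the tail bound that FD guarantees for $A$.

A second pass is as good as a perfect oracle. For $\alpha\le1/2$ one pass already suffices, so let $\alpha>1/2$. Take $P$ to be the top $m$ right singular vectors of the first-pass sketch. Then

$$
\sum_{i\le m}\lambda_i\|(I-PP^T)v_i\|^2\le m\|A(I-PP^T)\|^2\le m(\lambda_{m+1}+\|E\|),
$$

which has expectation $O(m\lambda_m)$. By Theorem 3.2 and (2), a second run with this $P$ has expected error $O(\Phi(\mathbf 0))$.

## References

- A. Aamand, J. Y. Chen, S. Gollapudi, S. Silwal, H. Wu. Learning-augmented frequent directions. ICLR, 2025. arXiv:2503.00937.
- A. Aamand, J. Y. Chen, H. L. Nguyen, S. Silwal, A. Vakilian. Improved frequency estimation algorithms with and without predictions. NeurIPS, 2023.
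- E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.
- C. Chang, Y. Yang. Improving sketching algorithms for low-rank matrix approximation via sketch-power iterations. arXiv:2603.26298, 2026.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
- S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms, 2003.
- W. M. Gentleman. Least squares computations by Givens transformations without square roots. J. Inst. Math. Appl., 1973.
- M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff. Frequent directions: simple and deterministic matrix sketching. SIAM J. Comput., 2016.
- N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review, 2011.
- C.-Y. Hsu, P. Indyk, D. Katabi, A. Vakilian. Learning-based frequency estimation algorithms. ICLR, 2019.
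- P. Indyk, S. Narayanan, D. P. Woodruff. Frequency estimation with one-sided error. SODA, 2022.
- W. Kong, G. Valiant. Spectrum estimation from samples. Ann. Statist., 2017.
- C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, 2017. Numbering follows arXiv:1603.00897.
- E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.
- E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. FOCS, 2024.
- L. Schmierer, I.-O. Bercea. The heavy hitter oracle: enhancing frequency estimation in skewed data streams. NeurIPS, 2026. arXiv:2611.39793.
- J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. NeurIPS, 2017.
- D. P. Woodruff. Low rank approximation lower bounds in row-update streams. NeurIPS, 2014.

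## Appendix A: Analysis of the Cascade

### A.1 A Single Stage

Suppose a stage of size $k$ receives $X\in\mathbb R^{n\times d}$ with features $S\in\mathbb R^{n\times k}$, and returns the rows of $X'\in\mathbb R^{n\times d}$. In total, it applies an orthogonal matrix to $[S\ X]$ padded with $k$ zero rows. Hence there is $U\in\mathbb R^{(k+n)\times n}$ with orthonormal columns such that

$$
U\,[S\ \ X]=\begin{bmatrix}R&W\\0&X'\end{bmatrix}.\tag{5}
$$

Let $U_2$ consist of the last $n$ rows of $U$. Then

$$
X^TX=W^TW+X'^TX',\qquad\|U_2\|\le1,\qquad U_2S=0,\qquad U_2X=X'.\tag{6}
$$

**Lemma A.1.** *Fix $X$, and let $S=LG$ with $L$ as in (3) and $G$ a uniform $n\times k$ sign matrix. For an absolute constant $c_0\ge1$,*

$$
\mathbb E\|X'^TX'\|^2\le\frac{c_0}k\|X^TX\|_F^2.
$$

*Proof.* Define

$$
\Gamma=\sup_{\|u\|\le1}\Big|\|G^TL^Tu\|-\sqrt k\,\|L^Tu\|\Big|.
$$

The set $\{L^Tu:\|u\|\le1\}$ has radius $\|L\|\le\|L\|_F$ and Gaussian width $\mathbb E\|Lg\|\le\|L\|_F$. Integrating the tail in Proposition 2.1 gives $\mathbb E\Gamma^2=O(\|L\|_F^2)$. Also $\|L\|_F\le\|XX^T\|_F=\|X^TX\|_F$.

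For a unit vector $y\in\mathbb R^n$, put $u=U_2^Ty$, so that $\|u\|\le1$. By (3) and (6),

$$
\|X'^Ty\|^2=u^TXX^Tu=2\langle u,L^Tu\rangle\le2\|L^Tu\|\le\frac2{\sqrt k}\big(\|S^Tu\|+\Gamma\big).\tag{7}
$$

Since $S^Tu=(U_2S)^Ty=0$, we get $\|X'^TX'\|\le2\Gamma/\sqrt k$. Square and take expectations. $\square$

### A.2 The Full Cascade

**Proof of Theorem 3.1.** The stage sizes sum to $m+2^{J+1}-1<3m$. A stage of size $k\le d$ needs $O(kd)$ words and $O(kd)$ operations per row, including its features. This gives the resource bounds.

Let $C_{-1}$ be the matrix $X'^TX'$ of the prediction stage, or $C$ if that stage is skipped. Let $C_j$ be the matrix $X'^TX'$ of stage $j$. By (6),

$$
C\succeq C_{-1}\succeq C_0\succeq\dots\succeq C_J=E\succeq0.
$$

In the prediction stage $S=AP$, so $X'P=U_2S=0$. Thus $P^TEP\preceq P^TC_{-1}P=0$, which gives $EP=0$.

Put $\Delta_j=\mathbb E\|C_j\|^2$. The signs of stage $j$ are independent of its input, and the $i$-th eigenvalue of $C_{j-1}$ is at most $\min(\lambda_i,\|C_{j-1}\|)$. Lemma A.1 therefore gives $\Delta_0\le c_0T(0)$ and

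$$
\Delta_j\le c_02^{-j}\big(h\,\Delta_{j-1}+T(h)\big)\qquad\text{for all }j\ge1,\ h\ge0.
$$

Set $\rho=2^{-\beta-2}$ and choose $h=\rho2^j/c_0$. Then

$$
\Delta_j\le\rho\,\Delta_{j-1}+c_02^{-j}\,T(\rho2^j/c_0).\tag{8}
$$

Since $\rho/c_0<1$, we have $T(0)=T(\rho/c_0)$. Unrolling (8) yields

$$
\Delta_J\le c_02^{-J}\sum_{l=0}^J2^{-l}\,2^{-\beta l}\,T(\rho2^{J-l}/c_0).
$$

The term $\lambda_i^2$ occurs in the $l$-th summand only if $i>\rho2^{J-l}/c_0$. As $2^J\ge m/2$, this implies $2^{-l}\le(2c_0/\rho)\min(1,i/m)$. Apply this bound to the factor $2^{-\beta l}$, and use $\sum_l2^{-l}\le2$. The result is (4) with $c_\beta=4c_0(2c_0/\rho)^\beta$. $\square$

**Proof of Theorem 3.2.** Take $\beta=2\alpha$ in (4). Every term of the first sum equals $\lambda_m^2$, so the first bound of (2) gives

$$
\mathbb E\|E\|=O\big(\sqrt{T(m)/m}\big).
$$

Since $0\preceq E\preceq C$, we have $0\le v_i^TEv_i\le\lambda_i$. Since $EP=0$, we may replace $v_i$ by $(I-PP^T)v_i$, which gives $v_i^TEv_i\le\varepsilon_i\|E\|$ for $i\le m$. Therefore

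$$
\|A\|_F^2\cdot\mathbb E[\mathrm{Err}]\le T(m)+O\big(\sqrt{T(m)/m}\big)\sum_{i\le m}\varepsilon_i\lambda_i.
$$

If $\alpha>1/2$, then $\sqrt{T(m)/m}=O(\lambda_m)=O(\lambda_{m+1})$ by (2), and both claims follow. If $\alpha\le1/2$, then $\sum_{i\le m}\lambda_i\le2m\lambda_m=O(\sqrt{mT(m)})$ by (2), so the right side is $O(T(m))$. $\square$

### A.3 Finite Precision

Call an input *polynomially bounded* if $n\le d^a$ and $d^{-a}\le\lambda_1\le d^a$ for a fixed constant $a$. The inputs of Theorem 3.3 qualify with $a=1$.

**Lemma A.2.** *On polynomially bounded inputs of exponent $\alpha$, the bounds of Theorem 3.2 are attained by an $O(md\log d)$-bit algorithm whose output is always one-sided.*

*Proof.* Let $\xi=d^{-q}$ for a constant $q$ chosen last. Round the entries of $P$ toward zero to multiples of $\xi$. After every row, do the same for all matrices $R$, $W$ and $Y_j$. Rounding toward zero does not increase norms, so every stage has an input of Frobenius norm at most $\|A\|_F$. All stored numbers are then bounded by $d^{O(1)}$ and take $O(\log d)$ bits each.

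Call a number or matrix *negligible* if its norm is at most $\xi d^{O(1)}$, with an exponent independent of $q$. Consider a stage with actual input $X$, and let $S$ be the exact features of $X$. The features actually used differ negligibly from $S$, because the rounding errors in $Y_j$ only add up. An error introduced into $[R\ W]$ is later acted on only by rotations. Hence (5), and with it the identities in (6), hold up to negligible terms, while $U$ still has exactly orthonormal columns.

In particular, $S^Tu$ in (7) is negligible. The input $X$ is still independent of the signs of its stage. So Lemma A.1 holds with $2c_0$ in place of $c_0$ and a negligible additive term, and the same is true of (8). Summing over the $O(\log m)$ stages, $E-C_J$ and $C_JP$ are negligible. Consequently the bounds of Theorem 3.2 hold up to negligible additive terms, and $B^TB\preceq C+\nu I$ for a fixed negligible $\nu$.

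Output $(1+\nu d^{a+\alpha})^{-1/2}B$. This sketch is one-sided because $C\succeq d^{-a-\alpha}I$, and the rescaling changes $E$ negligibly. Both $\Phi(\varepsilon)$ and $\lambda_{m+1}$ are at least $d^{-O(1)}$, so a large enough $q$ absorbs all additive terms. $\square$

## Appendix B: Analysis of the Lower Bound

Let $\lambda_i=i^{-\alpha}$ and $s=Kmd\log_2d$. Fix a multiple $\kappa$ of $32$ with $\kappa^{2\alpha}\ge128$ and $\alpha\kappa\ge2^{17}(K+1)$. Set

$$
r=\kappa m,\qquad D=d-3r,\qquad\gamma=\alpha4^{-\alpha-1},\qquad\zeta_0=\tfrac1{11}d^{-\alpha/200}.
$$

Throughout, $d$ is sufficiently large in terms of $\alpha$ and $K$, and constants may depend on both. In particular $r\le d/100$ and $D\ge d/2$, so

$$
2^s\,4^r\,(11\zeta_0)^{rD/256}\le4^{\kappa m}d^{-md}\le\tfrac18.\tag{9}
$$

### B.1 The Hard Distribution

For $j\in[r]$, let $\delta_j$ and $\tau_j^2$ be the mean and variance of the uniform distribution on $\{\lambda_{r+j},\lambda_{2r+j},\lambda_{3r+j}\}$. By the mean value theorem, consecutive members of this triple differ by at least $\alpha r(4r)^{-\alpha-1}=\gamma\lambda_r$. Thus

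$$
\delta_j\le\lambda_r,\qquad\tau_j^2\ge\tfrac23\gamma^2\lambda_r^2.
$$

Put $\varepsilon_i=0$ for $m<i\le r$, and define

$$
p_i=\frac{\varepsilon_i\gamma^2\lambda_r^2}{3\lambda_i^2}\qquad(i\in[r]).
$$

The next lemma joins any heavy eigenvalue to any triple. The first column of the resulting block does not depend on which heavy eigenvalue is used.

**Lemma B.1.** *For all $i,j\in[r]$ there is a symmetric $4\times4$ matrix $M_{ij}$, written in an orthonormal basis $(z,e,w,f)$, such that:*

1. *its eigenvalues are $\lambda_i,\lambda_{r+j},\lambda_{2r+j},\lambda_{3r+j}$;*
2. *$M_{ij}z=\delta_jz+\tau_je$;*
3. *a unit eigenvector $v$ for $\lambda_i$ has $\langle v,z\rangle=\sqrt{p_i}$ and $\langle v,w\rangle^2\ge1-\varepsilon_i$.*

*Proof.* Write $\mu_l=\lambda_{lr+j}$ for $l=1,2,3$, and let $\ell_1,\ell_2,\ell_3$ be the Lagrange basis polynomials for these nodes. Since $|\ell_l(\lambda_i)|\le\lambda_i^2/(\gamma\lambda_r)^2$, the numbers $q_l=\frac13-p_i\ell_l(\lambda_i)$ are nonnegative. By interpolation, every polynomial $F$ of degree at most two satisfies

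$$
p_iF(\lambda_i)+\sum_lq_lF(\mu_l)=\frac13\sum_lF(\mu_l).
$$

Take $M=\operatorname{diag}(\lambda_i,\mu_1,\mu_2,\mu_3)$, $v=(1,0,0,0)^T$ and $z=(\sqrt{p_i},\sqrt{q_1},\sqrt{q_2},\sqrt{q_3})^T$. The identity shows that $\|z\|=1$, $z^TMz=\delta_j$ and $\|(M-\delta_jI)z\|=\tau_j$. Hence $e=(M-\delta_jI)z/\tau_j$ is a unit vector orthogonal to $z$, and property 2 holds.

We have $\tau_j^2+(\lambda_i-\delta_j)^2=\frac13\sum_l(\lambda_i-\mu_l)^2\le\lambda_i^2$. Therefore

$$
\langle v,z\rangle^2+\langle v,e\rangle^2=p_i\,\frac{\tau_j^2+(\lambda_i-\delta_j)^2}{\tau_j^2}\le\frac{p_i\lambda_i^2}{\tau_j^2}\le\frac{\varepsilon_i}2.
$$

Let $w$ be the normalized component of $v$ orthogonal to $z$ and $e$, and let $f$ complete the basis. Writing $M$ in this basis gives $M_{ij}$. $\square$

**The matrix.** Name the first $3r$ standard basis vectors of $\mathbb R^d$ as $e_j,w_j,f_j$ for $j\in[r]$. Let $\mathcal Z$ be the span of the other $D$, and let $\Pi$ be the projection onto $\mathcal Z$. Draw a uniformly random orthonormal basis $z=(z_1,\dots,z_D)$ of $\mathcal Z$ and an independent uniform shift $t\in[r]$.

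For each $i\in[r]$, take $j\equiv i+t\pmod r$ and let $C$ act as $M_{ij}$ on the basis $(z_j,e_j,w_i,f_j)$. For $r<l\le D$, let $Cz_l=\delta_lz_l$ with $\delta_l=\lambda_{3r+l}$. The eigenvalues of $C$ are exactly $\lambda_1,\dots,\lambda_d$. By Lemma B.1, the fixed prediction $P=[w_1\mid\dots\mid w_m]$ is $\varepsilon$-accurate.

**The stream.** The first part consists of the rows

$$
(\delta_jz_j+\tau_je_j)/\sqrt{\delta_j}\quad(j\le r),\qquad\sqrt{\delta_l}\,z_l\quad(r<l\le D).
$$

In each block, what remains is $M_{ij}-M_{ij}z_jz_j^TM_{ij}/\delta_j$. This matrix is positive semidefinite by Cauchy–Schwarz, and it annihilates $z_j$. It is therefore a sum of three outer products of vectors in $\operatorname{span}(e_j,w_i,f_j)$, which depend only on $i$ and $j$. These $3r$ vectors form the second part, for a total of $d$ rows.

The first part does not depend on $t$, and the second does not depend on $z$. Fix the algorithm's random string, and let *the state* mean its memory after the first part. Then the state is a function of $z$, and the output is a function of the state and $t$.

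Let $Q$ project onto $\operatorname{span}\{z_l:l>D/2\}$. Since $\Pi C\Pi=\sum_l\delta_lz_lz_l^T$,

$$
x^TCx\le\lambda_r\|x\|^2\ \text{ for }x\in\mathcal Z,\qquad x^TCx\le(d/2)^{-\alpha}\|x\|^2\ \text{ for }x\in\operatorname{range}Q.\tag{10}
$$

### B.2 Two Counting Lemmas

**Lemma B.2.** *Fix orthonormal $u_1,\dots,u_b\in\mathcal Z$ with $b\le D/4$. For every $\zeta>0$,*

$$
\Pr_z\big[\|Qu_l\|^2\le\zeta\text{ for all }l\big]\le(11\zeta)^{bD/8}.
$$

*Proof.* Assume $11\zeta<1$. By rotation invariance, we may fix $Q$ and take the $u_l$ to be a uniformly random orthonormal frame. Given its predecessors, $u_l$ is uniform on the sphere of a subspace of dimension $N\le D$. That subspace meets $\operatorname{range}Q$ in dimension $k\ge D/2-b\ge D/4$.

If $\|Qu_l\|^2\le\zeta$, then the projection of $u_l$ onto this intersection has squared length at most $\zeta\le4\zeta k/N$. By Proposition 2.2, this has conditional probability at most $(4e\zeta)^{k/2}\le(11\zeta)^{D/8}$. Multiply over $l$. $\square$

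**Lemma B.3.** *Fix $y_1,\dots,y_r\in\mathcal Z$. Call $j$ good if $\|y_j-z_j\|^2\le1/8$ and $\|Qy_j\|^2\le\zeta_0/16$. The probability that at least $r/8$ indices are good is at most $4^r(11\zeta_0)^{rD/256}$.*

*Proof.* Let $b=r/32$, and fix a set of $4b$ indices. Let $Y$ and $Z$ have the corresponding $y_j$ and $z_j$ as columns. Let $u_1,\dots,u_{2b}\in\mathcal Z$ be the top left singular vectors of $Y$, which do not depend on $z$.

Suppose all $4b$ indices are good. Then $\|Y-Z\|_F^2\le b/2$, so $\sigma_{2b+1}(Y-Z)\le1/2$. Weyl's inequality gives

$$
\sigma_{2b}(Y)\ge\sigma_{4b}(Z)-\sigma_{2b+1}(Y-Z)\ge\tfrac12.
$$

It follows that $\sum_{l\le2b}\|Qu_l\|^2\le4\|QY\|_F^2\le b\zeta_0$. Hence at least $b$ of the $u_l$ satisfy $\|Qu_l\|^2\le\zeta_0$. Apply Lemma B.2, with a union bound over at most $2^r$ index sets and $2^{2b}\le2^r$ subsets of the $u_l$. $\square$

### B.3 Error in the Heavy and Light Directions

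From now on, fix an $s$-bit algorithm whose output is one-sided with probability at least $1/2$. Probabilities are over $z$, $t$ and the random string.

**Lemma B.4** (Heavy Directions). *Let $\eta=\gamma^2/384$. For every $i\le m$, we have $\mathbb E|v_i^TEv_i|\ge\eta\varepsilon_i\lambda_r/4$.*

*Proof.* Assume $\varepsilon_i>0$. Say that a run *succeeds* if $E\succeq0$ and $v_i^TEv_i\le\eta\varepsilon_i\lambda_r$. We show that, for every fixed random string, success has probability at most $1/4$. A run is then one-sided but unsuccessful with probability at least $1/4$, which proves the lemma.

*Decoding.* For $j\in[r]$, consider the run with shift $t\equiv j-i\pmod r$. Write $v_i=\sqrt{p_i}\,z_j+\bar v$. The vector $\bar v\in\operatorname{span}(e_j,w_i,f_j)$ depends only on $i$ and $j$. We have

$$
\Pi C\bar v=\Pi\big(\lambda_iv_i-\sqrt{p_i}\,Cz_j\big)=\phi z_j,\qquad\text{where }\phi=\sqrt{p_i}\,(\lambda_i-\delta_j).
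$$

Since $\delta_j\le\lambda_r\le\kappa^{-\alpha}\lambda_i\le\lambda_i/2$,

$$
\phi^2\ge p_i\lambda_i^2/4=\varepsilon_i\gamma^2\lambda_r^2/12.
$$

Using the output $B$ of this run, define

$$
y_j=\Pi B^TB\bar v/\phi=z_j-\Pi E\bar v/\phi.
$$

The first expression shows that the whole list $y_1,\dots,y_r$ is determined by the state.

*Success makes $j$ good.* Suppose this run succeeds. Since $0\preceq E\preceq C$,

$$
\bar v^TE\bar v\le2v_i^TEv_i+2p_i\,z_j^TEz_j\le2\eta\varepsilon_i\lambda_r+2p_i\lambda_r.
$$

Therefore

$$
\frac{\lambda_r\,\bar v^TE\bar v}{\phi^2}\le\frac{24\eta}{\gamma^2}+\frac{8\lambda_r^2}{\lambda_i^2}\le\frac1{16}+\frac8{\kappa^{2\alpha}}\le\frac18.
$$

For $x\in\mathcal Z$, Cauchy–Schwarz for the form $E$ gives

$$
\langle x,z_j-y_j\rangle^2=\frac{(x^TE\bar v)^2}{\phi^2}\le\frac{(x^TEx)(\bar v^TE\bar v)}{\phi^2}\le\frac{x^TCx}{8\lambda_r}.
$$

The first part of (10) now gives $\|y_j-z_j\|^2\le1/8$. As $Qz_j=0$, the second part gives

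$$
\|Qy_j\|^2\le\tfrac18(2r/d)^\alpha\le\tfrac18(2\kappa)^\alpha d^{-\alpha/100}\le\zeta_0/16.
$$

So $j$ is good in the sense of Lemma B.3.

*Counting.* Take a union bound in Lemma B.3 over all $2^s$ states. By (9), with probability at least $7/8$ over $z$, no state has $r/8$ good indices. The index $j\equiv i+t$ is uniform and independent of $z$, and hence of the state. Success therefore has probability at most $1/8+1/8$. $\square$

The next lemma supplies the first term of (1), with no restriction on the rank of the output.

**Lemma B.5** (Light Directions). *We have $\|A\|_F^2\cdot\mathbb E[\mathrm{Err}]=\Omega(T(m))$.*

*Proof.* Choose

$$
(b,\zeta)=\begin{cases}(r,\ \zeta_0)&\text{if }\alpha>1/2,\\ (\lceil d^{0.995}\rceil,\ 1/22)&\text{if }\alpha\le1/2,\end{cases}\qquad\text{and}\qquad\omega=\frac{(d/2)^{-\alpha}}{\zeta}.
$$

In both cases $b\le D/4$ and $2^s(11\zeta)^{bD/8}\le1/8$. This follows from (9) in the first case, and from $s\le Kd^{1.99}\log_2d$ in the second.

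Fix $t$ and the random string. Each state determines $B$, and hence the top $b$ orthonormal eigenvectors $u_1,\dots,u_b$ of the compression of $B^TB$ to $\mathcal Z$. Suppose $B$ is one-sided and the $b$-th eigenvalue of this compression exceeds $\omega$. Then $\omega u_lu_l^T\preceq\Pi C\Pi$ for each $l$. Testing against $Qu_l$ and using (10) gives

$$
\omega\|Qu_l\|^4\le(d/2)^{-\alpha}\|Qu_l\|^2,
$$

so $\|Qu_l\|^2\le\zeta$ for all $l$. By Lemma B.2 and a union bound over states, this has probability at most $1/8$.

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $B^TB$. The space $\mathcal Z$ has codimension $3r$. By interlacing, with probability at least $3/8$ the output is one-sided and $\hat\lambda_i\le\omega$ for all $i\ge3r+b$. On this event, von Neumann's trace inequality gives

$$
\|A\|_F^2\cdot\mathrm{Err}=\operatorname{tr}(CE)\ge\sum_i\lambda_i(\lambda_i-\hat\lambda_i)\ge\frac12\sum_{i\ge3r+b,\ \lambda_i\ge2\omega}\lambda_i^2.\tag{11}
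$$

The last step drops terms that are nonnegative, since $B^TB\preceq C$ implies $\hat\lambda_i\le\lambda_i$.

If $\alpha>1/2$, then $\omega=11\cdot2^\alpha d^{-0.995\alpha}\le\lambda_{8r}/2$. The last sum in (11) thus includes all $4r\le i\le8r$. It is $\Omega(m\lambda_m^2)$, which is $\Omega(T(m))$ by (2).

If $\alpha\le1/2$, the sum includes all $2d^{0.995}\le i\le44^{-1/\alpha}d/2$. It is $\Omega(d^{1-2\alpha})$ for $\alpha<1/2$ and $\Omega(\ln d)$ for $\alpha=1/2$. In both cases it is $\Omega(T(0))$, and $T(0)\ge T(m)$. $\square$

**Proof of Theorem 3.3.** Use the distribution and prediction of Appendix B.1. Since $\lambda_r=\kappa^{-\alpha}\lambda_m$, Lemma B.4 gives

$$
\|A\|_F^2\cdot\mathbb E[\mathrm{Err}]\ge\frac{\eta\,\kappa^{-\alpha}}4\,\lambda_m\sum_{i\le m}\varepsilon_i\lambda_i.
$$

Averaging this with Lemma B.5 yields $\mathbb E[\mathrm{Err}]\ge c\,\Phi(\varepsilon)$, where $c$ depends only on $\alpha$ and $K$. $\square$
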